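\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Poly}{\operatorname{Poly}}

\title{Below the Time-step Floor: Sharp Rates for the Bellman Optimal Loss in Continuous-time Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{a priori} estimate of Yin, Zhou, Wen and Luo for the Bellman optimal loss contains a term of order $h^2$, with $h$ proportional to $\Delta t/(1-\gamma)$, which decreases with neither the sample size nor the width. We determine the cost of going below this floor. Suppose that an evaluation of the learned function may call the transition function $q\ge1$ times in expectation. Under their assumptions and for $\gamma\ge3/4$, the minimax loss is
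\[
\frac{\min\{1,h^2\}}{|A|+(1-\gamma)^2q}
\]
up to universal constants. The lower bound holds after any finite amount of training. The cost of a small loss is therefore quadratic in the horizon, although the cost of approximating the value function is exponential. If the transition function is computed by a small ReLU network, we remove the floor with residual networks of size polynomial in the dimension, the number of actions, the horizon and the inverse accuracy, with no stability condition. For stochastic transitions, in contrast, going below order $\min\{1,h^2\}/|A|$ takes exponentially many calls in the horizon.
\end{abstract}

\textbf{Keywords:} Bellman Optimal Loss, Minimax Lower Bound, Residual Network, Continuous-time Reinforcement Learning.

\section{Introduction}

Value-based reinforcement learning searches for a function that nearly satisfies the Bellman optimal equation. Progress is commonly measured by the mean squared residual of this equation, the Bellman optimal loss. A continuous-time control problem is first discretized with a time step $\Delta t$, and the discount factor $\gamma$ of one step is then close to one.

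Yin \emph{et al.}~\cite{yin} gave an \emph{a priori} estimate of this loss for deterministic problems with a Barron reward and a transition function that is a semi-group, Lipschitz in time. For a regularized residual network with width parameter $m$, trained on $n$ samples, their bound has the form
\begin{equation}\label{eq:source}
\frac{\Poly(|A|)}{(1-\gamma)^2}\Bigl(\frac1m+(\Delta t)^2+\frac1{\sqrt n}\Bigr),
\end{equation}
where we omit logarithms and the constants in the assumptions. The middle term arises because the network is compared with the \emph{effective solution}, the solution for $\Delta t=0$, in which the state never moves. At a fixed physical discount rate $\beta$ we have $\gamma=e^{-\beta\Delta t}$ and $\Delta t/(1-\gamma)\ge1/\beta$. This term is then a floor that no choice of $m$, $n$ or $\Delta t$ makes small.

Three questions follow. First, is the floor necessary? Second, what does it cost to go below it? The direct method is to look ahead through the dynamics, but gaining a constant factor in this way takes about $1/(1-\gamma)$ steps, and there are $|A|^{1/(1-\gamma)}$ action sequences of that length. Third, does the answer persist in stochastic environments, the extension proposed in~\cite{yin}?

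We answer these questions. The main observation is that a small loss does not require the true value function. Declare a random fraction $1/q$ of the state-action pairs to be terminal, with an optimistic payment. The value function of this modified problem satisfies the original Bellman equation exactly at all other pairs. It is also cheap to evaluate, because an optimistic search can stop at the first terminal pair that it meets. We prove that this construction is optimal.

\subsection{Contribution}

\textbf{1) The Minimax Loss:} We find the optimal loss for a given number of calls to the transition function, jointly in that number, the time step, the discount factor, the Barron norm and the number of actions (Theorem~\ref{thm:main}). \textbf{2) Residual Networks without a Floor:} For every deterministic system that small networks can simulate to high precision, including chaotic systems, networks of polynomial size attain arbitrarily small loss. The degree of the polynomial depends on neither $\gamma$ nor $|A|$. This gives an \emph{a priori} estimate that tends to zero at every fixed time step (Theorem~\ref{thm:net} and Corollary~\ref{cor:apriori}). \textbf{3) A Separation from Stochastic Environments:} With random transitions the cost is exponential in the horizon (Theorem~\ref{thm:stoch}).

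\subsection{Related works}

The setting and the effective solution are taken from~\cite{yin}, which builds on the estimates of E \emph{et al.}~\cite{emw} for regression. The closest approximation result is due to Jentzen \emph{et al.}~\cite{jkk}. They approximate the optimal $Q$-function by networks with $cd^c\varepsilon^{-c}$ parameters when the model has network approximations and the transition has Lipschitz constant below $1/\gamma$. Their exponent $c$ is allowed to depend on $\gamma$ and $A$. They treat a stronger notion of error and allow noise; we treat the Bellman loss and obtain bounds that are polynomial in the horizon. Dong \emph{et al.}~\cite{dong} show that simple piecewise linear dynamics can have $Q$-functions with exponentially many pieces.

Planning with a simulator has exponential cost in the horizon, by the tree example of Kearns \emph{et al.}~\cite{kmn}. Belomestny~\cite{belo} proves that estimating one optimal value has cost exponential in the smaller of the dimension and the horizon, even for deterministic non-expansive dynamics. These bounds do not transfer to the Bellman loss, since passing from residuals to values costs a concentrability coefficient~\cite{munos}. It is known that a small residual can accompany a poor solution~\cite{fuji,you}. Our results concern the cost of obtaining a small residual.

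Several of our tools have earlier sources. Stopping a search at the first randomly sampled vertex is the idea behind the bunches of Thorup and Zwick~\cite{tz}, and our search is a form of optimistic planning~\cite{hren}. The deterministic lower bound puts weights on the tree of~\cite{kmn} and uses error propagation as in~\cite{munos}. The stochastic lower bound is a combination lock with many observations, related to those of Krishnamurthy \emph{et al.}~\cite{kls}. Periodic functions are computed by folding, as in Telgarsky~\cite{telg}.

\section{Preliminaries}

\subsection{Continuous-time problems and the Bellman optimal loss}

Let $S\subseteq[0,1]^d$ be compact, let $\cD$ be a probability measure on $S$, and let $A$ have $K=|A|\ge2$ elements. The state reached from $s$ by holding action $a$ for time $t$ is $\tilde g(s,a,t)$. We write $g(s,a)=\tilde g(s,a,\Delta t)$ and assume that $g$ is Borel. Put $H=1/(1-\gamma)$. The Bellman operator and the \textbf{Bellman optimal loss} are
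\[
\cT f(s,a)=r(s,a)+\gamma\max_{a'}f(g(s,a),a'),\qquad
\cR(f)=\tfrac12\,\E\bigl(f(s,a)-\cT f(s,a)\bigr)^2,
\]
where $s\sim\cD$ and $a$ is uniform on $A$. The bounded fixed point of $\cT$ is $Q^*$. Distances between states are measured in $\|\cdot\|_\infty$, $\sigma$ is the ReLU function, and $c_0,C$ are positive universal constants that may change from line to line. The following are the assumptions of~\cite{yin}.

\begin{assum}[transition function]\label{as:g}
For each action, $\tilde g(\cdot,a,t)$, $t\ge0$, is a semi-group of maps of $S$ starting at the identity, and $\|\tilde g(s,a,t)-\tilde g(s,a,t')\|_\infty\le C_T|t-t'|$.
\end{assum}

\begin{assum}[Barron reward]\label{as:r}
We have $|r|\le1$. For some $B\ge1$, each $r(\cdot,a)$ has a representation $r(s,a)=\E_{(u,w)}\,u\,\sigma(w\cdot(s,1))$ with $\E|u|\|w\|_1\le B$.
\end{assum}

In particular $r(\cdot,a)$ is $B$-Lipschitz. Define
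\[
h=\frac{BC_T\Delta t}{1-\gamma},\qquad \bar h=\min\{1,h\}.
\]
The floor in~\eqref{eq:source} is $\Poly(K)h^2$.

\subsection{Schemes that call the transition function}

\begin{defi}[scheme]
An \textbf{$(n,q)$-scheme} is a randomized algorithm that is given all the data of the problem except $\tilde g$. In training it makes at most $n$ adaptive calls to $g$. On input $z\in S\times A$, it then uses its random seed, its training record and further adaptive calls to return a real number $f(z)$, jointly measurable in $z$ and the randomness. For every problem and every $z$, the expected number of further calls is at most $q$.
\end{defi}

Only calls are counted. A network of any size trained on $n$ samples is an $(n,0)$-scheme, and so an $(n,1)$-scheme. Adding any search procedure with $q$ simulator steps gives an $(n,q)$-scheme.

In a \textbf{stochastic problem}, holding an action gives a time-homogeneous Markov process on $S$ with $C_T$-Lipschitz paths. The operator $\cT$ then includes an expectation over the next state, and a call returns an independent sample of that state. The samples used for different inputs may be coupled in any way that makes $f$ measurable.

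\subsection{Residual networks}

A \textbf{network} is an acyclic graph in which each non-input node computes an affine function of earlier nodes, possibly followed by $\sigma$. Its \textbf{size} is the number of nodes and edges. As in~\cite{emw}, biases are supplied by an input coordinate equal to one. A scalar network of size $N$ is a residual network in the sense of~\cite{emw,yin}, with at most $N$ blocks of width two and $O(N)$ nonzero weights. Indeed, each block can write one node into its own coordinate of the skip connection, using $t=\sigma(t)-\sigma(-t)$ for affine nodes.

\section{Main results}

\subsection{Main theorems}

\begin{thm}[minimax Bellman optimal loss]\label{thm:main}
Let $q\ge1$, and consider the problems satisfying Assumptions~\ref{as:g} and~\ref{as:r} with given $K,B,C_T,\Delta t$ and $\gamma$.
\begin{enumerate}
\item[(i)] There is an $(n,q)$-scheme with $n\le CKq^2\ln(Kq)$ such that, in every dimension and for every $\cD$,
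\[
\E\,\cR(f)\le\frac{8\,\bar h^2}{K+(1-\gamma)^2q}.
\]
\item[(ii)] Let $\gamma\ge3/4$. For every $n$ and every $(n,q)$-scheme there is a problem with
\[
\E\,\cR(f)\ge\frac{c_0\,\bar h^2}{K+(1-\gamma)^2q}.
\]
In this problem the reward is linear, $S$ is a finite union of surfaces in $[0,1]^5$, and $\cD$ is uniform with respect to area.
\end{enumerate}
\end{thm}

\begin{remark}
For $h\le1$, the floor of~\cite{yin} is thus necessary up to its factor $\Poly(K)$, and it remains so until $q$ is of order $KH^2$. For $\varepsilon\le c_0\bar h^2/K$, the number of calls needed for loss $\varepsilon$ is $\Theta(\bar h^2H^2/\varepsilon)$, independently of $d$ and $K$. Some lower bound on $\gamma$ is needed in (ii). Looking ahead $k$ steps takes at most $K^k$ calls and gives loss $O(\bar h^2\gamma^{2k})$, which decays faster than $1/q$ if $\gamma^2K<1$.
\end{remark}

\begin{thm}[lower bound for stochastic problems]\label{thm:stoch}
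Let $\gamma\ge3/4$ and $q\ge1$. For every $n$ and every $(n,q)$-scheme there is a stochastic problem, with $r$, $S$ and $\cD$ as in Theorem~\ref{thm:main}(ii), such that
\[
\E\,\cR(f)\ge\frac{c_0\,\bar h^2}{K}\;q^{-2\ln(1/\gamma)/\ln K}.
\]
In particular, $\E\,\cR(f)\ge c_0\bar h^2/K$ for all $q\le K^{H}$.
\end{thm}

An ordinary network cannot call $g$. By Theorem~\ref{thm:main}(ii), it can only avoid the floor under a further assumption on $g$. It is enough that $g$ can be simulated.

\begin{assum}[simulation by networks]\label{as:net}
There are $L\ge2$ and a nondecreasing function $W$ with the following property. Each $g(\cdot,a)$ extends to an $L$-Lipschitz map $[0,1]^d\to\mathbb R^d$, and for each integer $b\ge1$ some network of size at most $W(b)$ is uniformly within $2^{-b}$ of this extension.
\end{assum}

If $g$ is itself a network, $W$ is constant. This includes all switched linear systems, with $W=O(d^2)$. Quadratic vector fields give $W(b)=\Poly(d,b)$ when the coefficients of each component have $\ell^1$ norm at most $1/(8\Delta t)$. In that case the flow is analytic and bounded by $2$ for complex $|t|\le2\Delta t$, and its Taylor polynomial of degree $b+2$ can be computed with the product networks of~\cite{yar}.

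\begin{thm}[approximation without a floor]\label{thm:net}
Let Assumptions~\ref{as:r} and~\ref{as:net} hold. For every $\gamma\in(0,1)$, every $\cD$ and every integer $m\ge2$, there are networks $f(\cdot,a)$, $a\in A$, with values in $[-H,H]$ such that
\[
\cR(f)\le\frac{C(K+\ln m)}{(1-\gamma)^2\,m}.
\]
Each has size at most $N_m=\Pi m\,(m+W(\Pi m))$, where the integer $\Pi$ is bounded by a universal polynomial in $d,K,H,B,\ln L$ and $\ln m$.
\end{thm}

\begin{coro}[\emph{a priori} estimate without a floor]\label{cor:apriori}
Under the same assumptions, let $\hat f$ minimize the empirical Bellman optimal loss on $n\ge2$ i.i.d.\ samples $(s,a,s',r)$, up to $1/n$, among $K$-tuples of networks of size at most $N_m$ with output clipped to $[-H,H]$. With probability at least $1-\delta$,
\[
\cR(\hat f)\le\frac{C}{(1-\gamma)^2}\Bigl(\frac{K+\ln m}{m}+\frac{K^2N_m^2\ln n+\ln(1/\delta)}{n}\Bigr).
\]
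\end{coro}

For constant $W$, loss $\varepsilon$ takes size $\varepsilon^{-2}$ and the sample rate is $n^{-1/5}$, up to logarithms and polynomial factors in the parameters. These exponents are weaker than those in~\eqref{eq:source}, and we do not claim that they are optimal.

\begin{remark}[the value function remains hard]\label{rem:value}
For $\gamma\ge3/4$ and $1\le q\le2^{H-3}$, every $(n,q)$-scheme has mean squared error at least $c_0\bar h^2H^2$ for $Q^*$ on some problem of the class in Theorem~\ref{thm:main}; see the end of Section~\ref{sec:lower}. This order of error is attained without any calls. A polynomial bound on the Bellman optimal loss is therefore available for reasons that do not involve solving the control problem.
\end{remark}

\subsection{Proof sketch}

We start from a function that is optimistic for every admissible transition. Let $r^*(s)=\max_ar(s,a)$ and
\[
\bar f(s,a)=\begin{cases}r(s,a)+\gamma Hr^*(s)+Hh,&h\le1,\\ r(s,a)+\gamma H,&h>1.\end{cases}
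\]
In the first case this is the effective solution of~\cite{yin} plus a constant. For $Z\subseteq S\times A$, consider the \textbf{stopped Bellman equation}
\begin{equation}\label{eq:stopped}
f=\bar f\ \text{ on }Z,\qquad f=\cT f\ \text{ outside }Z.
\end{equation}

\begin{prop}[stopped Bellman equation]\label{prop:stopped}
Under Assumptions~\ref{as:g} and~\ref{as:r}, we have $0\le\bar f-\cT\bar f\le2\bar h$. Equation~\eqref{eq:stopped} has a unique bounded solution $f_Z$, and for $Z\subseteq Z'$,
\[
Q^*\le f_Z\le f_{Z'}\le\bar f\le Q^*+2\bar hH.
\]
\end{prop}

If $Z$ has probability $1/q$, then $\cR(f_Z)\le2\bar h^2H^2/q$. To evaluate $f_Z$, we treat every unexplored pair as terminal and explore the end of the best path. By monotonicity the value is exact as soon as that end lies in $Z$, which for random $Z$ takes about $q$ calls.

For the lower bound, we hide a valuable exit among about $q$ exits of a tree. A scheme cannot tell whether it is present, so it errs at the entrance. With geometric weights on the levels of the tree, this error forces a residual of the order given by the upper bound. In the stochastic example every transition spreads over half of a level. Residuals on small sets then have little effect, and the exponential cost of the value function passes to the loss.

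For the networks we use a beam search, and $Z$ becomes a union of thin periodic slabs. The search has to merge nearby states, while the slabs can only distinguish states that are much farther apart. We bound the resulting error by the increment of a monotone function between these two scales. The increments telescope, so a random scale works.

\section{Proof of Theorems}

\subsection{Upper bound for schemes}

\begin{proof}[Proof of Proposition~\ref{prop:stopped}]
Write $s'=g(s,a)$ and recall that $1+\gamma H=H$. If $h\le1$, then
\[
(\bar f-\cT\bar f)(s,a)=h+\gamma H(r^*(s)-r^*(s'))\in[0,2h],
\]
because $|r^*(s)-r^*(s')|\le BC_T\Delta t$. If $h>1$, the difference is $\gamma(1-r^*(s'))\in[0,2]$.

Let $\cT_Zf$ equal $\bar f$ on $Z$ and $\cT f$ elsewhere. This is a monotone $\gamma$-contraction on bounded functions, so it has a unique fixed point $f_Z$. From $\cT_Z\bar f\le\bar f$ we get $f_Z\le\bar f$. If $Z\subseteq Z'$, then $\cT f_{Z'}\le\cT\bar f\le\bar f$ gives $\cT_Zf_{Z'}\le f_{Z'}$, and so $f_Z\le f_{Z'}$. Finally, $Q^*=f_\emptyset$ and $\|\bar f-Q^*\|_\infty\le H\|\bar f-\cT\bar f\|_\infty$.
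\end{proof}

By dynamic programming, $f_Z(z)$ is the largest discounted return of a path of state-action pairs that starts at $z$ and is stopped, with payment $\bar f$, when it first enters $Z$.

We define the \textbf{search sequence} of $z$, which does not depend on $Z$. Let $X_0=\emptyset$. Given a finite set $X_{i-1}$ on which $g$ is known, compute
\[
v_i=f_{(S\times A)\setminus X_{i-1}}(z)
\]
and an optimal path, breaking ties by a fixed order on $A$. This is a finite problem and needs no further calls. If the path stays in $X_{i-1}$ forever, the sequence ends at step $i$. Otherwise let $z^i$ be its first pair outside $X_{i-1}$, and put $X_i=X_{i-1}\cup\{z^i\}$. The pairs $z^1=z,z^2,\ldots$ are distinct, and step $i$ is completed after $i-1$ calls.

\begin{lem}[exactness of the search]\label{lem:search}
Suppose that $Z\cap X_{i-1}=\emptyset$, and that either the sequence ends at step $i$ or $z^i\in Z$. Then $v_i=f_Z(z)$.
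\end{lem}
\begin{proof}
Proposition~\ref{prop:stopped} gives $f_Z(z)\le v_i$. The path chosen at step $i$ has the same return $v_i$ when the stopping set is $Z$, so $f_Z(z)\ge v_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We give two schemes, with expected losses at most $2\bar h^2/K$ and $6\bar h^2H^2/q$. The smaller of these bounds is at most $8\bar h^2/(K+q/H^2)$.

\textbf{Step 1: one call.} Let $a^*(s)$ be the first maximizer of $r(s,\cdot)$. Set $f=\bar f$ at the pairs $(s,a^*(s))$ and $f=\cT\bar f$ elsewhere. Since $a^*(s)$ maximizes $\bar f(s,\cdot)$ and $f\le\bar f$, we have $\max_af(s,a)=\max_a\bar f(s,a)$. Hence $\cT f=\cT\bar f$. The residual is at most $2\bar h$ at one action and vanishes at the others, so $\cR(f)\le2\bar h^2/K$.

\textbf{Step 2: random stopping.} Independent marks on a continuum do not give a measurable set, so we mark small boxes and use the training phase to choose their size. A $j$-box is the product of a half-open dyadic cube of side $2^{-j}$ and one action. Put $k=\lceil q\ln((K+1)q)\rceil$. For a pair $z$, consider the $K+1$ search sequences of $z$ and of $(g(z),a')$, $a'\in A$. Let $J(z)<\infty$ be the least $j\ge0$ such that, within each of these sequences, the first $k$ terms lie in distinct $j$-boxes. Computing $J(z)$ takes at most $1+(K+1)k$ calls.

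In training, draw $\lceil q\rceil$ independent pairs from the distribution in the loss, and let $j$ be the largest of their values of $J$. Then form $Z$ by including each $j$-box independently with probability $1/q$.

On input $z$, follow its search sequence. Return $v_i$ as soon as the sequence ends, or $z^i\in Z$, or $z^i$ lies in the same box as an earlier term. We call the last case an abort. Every call is preceded by finding a new box unmarked. The expected number of calls is therefore at most $\sum_{i\ge1}(1-1/q)^i\le q$.

\textbf{Step 3: the loss.} Every output lies between $Q^*$ and $\bar f$. The same then holds for $\cT f$, so $|f-\cT f|\le2\bar hH$ everywhere. By Lemma~\ref{lem:search}, the residual at $z$ vanishes unless $z\in Z$ or one of the $K+1$ evaluations aborts. Let $z$ be a fresh random pair. The event $z\in Z$ has probability $1/q$. By exchangeability, $J(z)>j$ has probability at most $1/q$. If $J(z)\le j$, an abort requires $k$ distinct boxes to be unmarked, so the probability of any abort is at most $(K+1)e^{-k/q}\le1/q$. Thus $\E\,\cR(f)\le\frac12(2\bar hH)^2\cdot3/q$.
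\end{proof}

\subsection{Lower bounds for schemes}\label{sec:lower}

Throughout this section $\gamma\ge3/4$. A \textbf{chain} consists of a finite set $\cV$ of nodes, positive weights $\mu(v)$ with sum one, and a kernel $P(\cdot\mid v,a)$ with two absorbing nodes $+$ and $-$. We first realize any chain in continuous time.

Fix $0<\lambda\le C_T\Delta t/2$. Let $G$ be the graph with a closed oriented arc $I_v$ of length $\lambda\mu(v)$ for each node, and an open arc $I_{vw}$ of length $\lambda/|\cV|^2$ from the end of $I_v$ to the start of $I_w$ for each ordered pair, including $v=w$. It has a polygonal embedding in $\mathbb R^3$ with these lengths: shrink any polygonal embedding, and lengthen the arcs by small zigzags. Taking $\lambda$ small places it in an arbitrarily small cube inside $[0,1]^3$. Define
\[
S=G\times\Bigl\{\frac1{2B}(1+\cos y,\,1+\sin y):y\in\mathbb R/2\pi\mathbb Z\Bigr\},\qquad r(s,a)=Bs_4=\frac{1+\cos y}2 .
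\]
Let $\cD$ be normalized area. The set $S$, the measure $\cD$ and the reward do not depend on $P$, and Assumption~\ref{as:r} holds.

Under action $a$, the first component crosses each arc at constant speed in time $\Delta t/2$. On leaving $I_v$ it takes the arc $I_{vw}$ with $w\sim P(\cdot\mid v,a)$. The angle $y$ is constant except on $I_{++}$, where it increases at rate $2\omega/\Delta t$, with $\omega=(1-\gamma)\bar h\le BC_T\Delta t$. All coordinates have speed at most $C_T$, and the rule of motion depends only on the present state. So this is a stochastic problem, and it satisfies Assumption~\ref{as:g} if $P$ is deterministic. One time step involves exactly one choice of arc, so a call to $g$ can be simulated by one call to $P$.

Write $(v,\theta,y)$ for the state at relative position $\theta\in[0,1]$ on $I_v$. The states with a given $v$ have probability $\mu(v)/2$. One step takes $(v,\theta,y)$ to $(w,\theta,y)$ with $w\sim P(\cdot\mid v,a)$, except that $(+,\theta,y)$ goes to $(+,\theta,y+\omega)$. Below, $\|\cdot\|$ is the $L^2$ norm for uniform $(\theta,y)$. The value at $+$ minus the value at $-$ is
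\[
\Psi(y)=\frac12\operatorname{Re}\Bigl[e^{iy}\,\frac{\gamma(e^{i\omega}-1)}{(1-\gamma)(1-\gamma e^{i\omega})}\Bigr].
\]
Since $\omega\le1-\gamma\le1/4$, we have $|e^{i\omega}-1|\ge2\omega/3$ and $|1-\gamma e^{i\omega}|\le2(1-\gamma)$. The amplitude of $\Psi$ is therefore at least $\bar hH/8$, and
\begin{equation}\label{eq:gap}
\|\sigma(\Psi)\|^2\ge\bar h^2H^2/256 .
\end{equation}

Call a chain \textbf{layered} if its nodes form levels $0,\ldots,\ell+1$ as follows. Level $0$ is a single entrance $o$, and level $\ell+1$ is $\{+,-\}$. The nodes of level $j$ have equal weights and are partitioned into groups, each of total weight $p_j$, with $+$ and $-$ in separate groups. For $v$ in level $j\le\ell$, each $P(\cdot\mid v,a)$ is uniform on a group of level $j+1$. Put
\[
\Sigma=\sum_{j=0}^{\ell}\frac{\gamma^{2j}}{p_j}+\frac{\gamma^{2\ell+2}H^2}{p_{\ell+1}} .
\]

\begin{lem}[error at the entrance]\label{lem:stab}
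For a layered chain and any real-valued Borel function $f$,
\[
\bigl\|\max_a|f-Q^*|((o,\cdot,\cdot),a)\bigr\|^2\le4K\,\Sigma\,\cR(f).
\]
\end{lem}
\begin{proof}
Let $\delta_v(\theta,y)$ and $e_v(\theta,y)$ be the maxima over $a$ of $|f-Q^*|$ and $|f-\cT f|$ at $(v,\theta,y)$. Let $\epsilon_j^2$ be the sum of $\mu(v)\|e_v\|^2$ over level $j$. Bounding a maximum by a sum gives $\sum_j\epsilon_j^2\le4K\cR(f)$.

At each $(\theta,y)$, let $D_j$ and $E_j$ be the largest averages of $\delta_v$ and of $e_v$ over a group of level $j$. By Jensen's inequality, $\|E_j\|^2\le\epsilon_j^2/p_j$. The identity $f-Q^*=(f-\cT f)+(\cT f-\cT Q^*)$ gives $D_j\le E_j+\gamma D_{j+1}$ for $j\le\ell$.

At the node $+$ it gives $\delta_+(\theta,y)\le e_+(\theta,y)+\gamma\delta_+(\theta,y+\omega)$. Iterate this inequality. Rotation preserves the measure, so the remainder $\gamma^k\delta_+(\theta,y+k\omega)$ tends to zero in probability, and $\|\delta_+\|\le H\|e_+\|$. The same holds at $-$. Hence $\|D_{\ell+1}\|^2\le H^2\epsilon_{\ell+1}^2/p_{\ell+1}$, and
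\[
\|D_0\|\le\sum_{j=0}^\ell\frac{\gamma^j\epsilon_j}{\sqrt{p_j}}+\frac{\gamma^{\ell+1}H\epsilon_{\ell+1}}{\sqrt{p_{\ell+1}}}.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

Now let the kernel and the groups be random, with fixed levels, weights and $p_j$, and let $\zeta$ be a fair bit. We say that the random chain \textbf{hides $\zeta$} if two conditions hold.
\begin{itemize}
\item If $\zeta=0$, the node $+$ cannot be reached from $o$. If $\zeta=1$, each of $+$ and $-$ is reached surely from $o$ by some policy.
\item For any procedure that makes at most $4q$ expected calls to $P$ given $\zeta=0$, the laws of its output given $\zeta=0$ and $\zeta=1$ have total variation distance at most $1/2$.
\end{itemize}

\begin{lem}[from a hidden bit to the loss]\label{lem:hidden}
If a random layered chain hides $\zeta$, then every $(n,q)$-scheme has
\[
\E\,\cR(f)\ge\frac{c_0\,\gamma^{2\ell}\,\bar h^2H^2}{K\,\Sigma}
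\]
on some disjoint union of realizations of the chain.
\end{lem}
\begin{proof}
Place $M=\max\{n,1\}$ disjoint congruent copies of $G$ in $[0,1]^3$ and give them independent random kernels. The loss is the average of the losses on the copies. Select a copy uniformly, independently of everything else, and fix an input $z=((o,\theta,y),a)$ in it. Regard training followed by evaluation at $z$ as one procedure that calls the selected kernel and simulates the others. It makes at most $n/M+q\le2q$ expected calls to that kernel, hence at most $4q$ given $\zeta=0$.

The reward is constant until an absorbing node is reached, so
\[
Q^*(z)=H\,\frac{1+\cos y}{2}+\zeta\,\gamma^{\ell+1}\sigma(\Psi(y)).
\]
The outputs for the two values of $\zeta$ can be coupled to agree with probability at least $1/2$. On that event the average of the two squared errors is at least a quarter of the squared difference of the targets. Therefore
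\begin{equation}\label{eq:test}
\E\,(f(z)-Q^*(z))^2\ge\gamma^{2\ell+2}\sigma(\Psi(y))^2/8 .
\end{equation}
Integrate over $(\theta,y)$, use~\eqref{eq:gap}, and apply Lemma~\ref{lem:stab} on the selected copy. This proves the bound on average over the kernels, and so for some choice of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\ell\ge1$ be the least integer with $K2^{\ell-1}\ge8q$, so that $K2^\ell\le2K+32q$. Levels $1,\ldots,\ell$ form a binary tree. Every action leads from $o$ to its root. At an inner node, the first action leads to the left child and all others to the right child. There are $K2^{\ell-1}$ pairs of a leaf and an action. If $\zeta=0$, they all lead to $-$. If $\zeta=1$, one uniformly chosen pair leads to $+$ instead.

With the same random seed, the runs for $\zeta=0$ and $\zeta=1$ agree unless the first one calls the chosen pair. This has probability at most $4q/(K2^{\ell-1})\le1/2$. So the chain hides $\zeta$.

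All groups are single nodes. Give each node of level $j\le\ell$ the weight
\[
p_j=\tfrac1{100}\,2^{-\ell}\,(49/25)^{\ell-j}.
\]
Level $j$ has at most $2^j$ nodes, so these weights sum to at most $\frac1{100}\sum_{i\ge0}(49/50)^i=\frac12$. The absorbing nodes share the remainder, and $p_{\ell+1}\ge1/4$. Since $\frac{49}{25}\gamma^2\ge1.1$,
\[
\Sigma\le100\cdot2^\ell\gamma^{2\ell}\sum_{i\ge0}1.1^{-i}+4\gamma^{2\ell}H^2 .
\]
Thus $K\Sigma\le C\gamma^{2\ell}(q+KH^2)$, and Lemma~\ref{lem:hidden} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
Let $\ell=\lceil\log_K(128q)\rceil$, and let $M_1$ be a large integer. Each level $1,\ldots,\ell$ has $2KM_1$ nodes. A node has a type, consisting of a status (live or dead) and a key in $A$. Independently in each level, assign the types uniformly at random, with $M_1$ nodes of each type. The two groups are the live and the dead nodes.

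Playing the key at a live node leads to a uniform live node of the next level. Every other pair in these levels leads to a uniform dead node. Here $+$ counts as live and $-$ as dead. The entrance leads to a uniform live node if $\zeta=1$ and to a uniform dead node otherwise. The reachability condition holds because $K\ge2$.

To check the second condition, stop the procedure after $q_1=\lfloor32q\rfloor$ calls. Given $\zeta=0$, this changes the run with probability at most $1/8$. Call a node seen if it has been the argument or the answer of a call. At most $2q_1$ nodes are seen. Given the history and their types, the remaining types are uniformly arranged on the unseen nodes. Up to total variation $O(q_1^2/M_1)$, we may therefore replace the process by the following ideal one on levels $1,\ldots,\ell$. An unseen argument receives an independent uniform type. Every answer is a uniform unseen node of its level, with the status required by the rule and an independent uniform key.

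Couple the ideal runs for $\zeta=0,1$ by using the same random choices. They differ only in the status of nodes obtained from $o$ through a succession of answers. Their transcripts agree until a call completes such a succession through all $\ell$ levels with every action equal to the corresponding key. When $\zeta=0$ all these nodes are dead, so their keys are independent of the transcript. The probability of disagreement is thus at most $q_1K^{-\ell}\le1/4$. In total the distance between the output laws is at most $1/8+1/4+O(q_1^2/M_1)$, which is at most $1/2$ for large $M_1$.

Give level $j\le\ell$ the total weight $(1-\gamma)\gamma^j/2$, and let the absorbing nodes share the remainder. Then $p_j\ge\gamma^j/(4H)$ and $p_{\ell+1}\ge1/4$, so $\Sigma\le8H^2$. With $\kappa=2\ln(1/\gamma)/\ln K$ we have $\gamma^{2\ell}\ge\gamma^2(128q)^{-\kappa}\ge\gamma^{16}q^{-\kappa}$. Lemma~\ref{lem:hidden} gives the first claim. For $q\le K^H$ we have $q^{-\kappa}\ge\gamma^{2H}\ge1/16$, which gives the second.
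\end{proof}

To justify Remark~\ref{rem:value}, take the binary tree with $\ell=\lceil H\rceil$ and give $o$ weight $1/2$. It hides $\zeta$ for $q\le2^{H-3}$. Inequality~\eqref{eq:test} does not depend on the weights, and integrating it gives mean squared error at least $c_0\bar h^2H^2$. The function $\bar f$ has error at most $2\bar hH$ and uses no calls.

\subsection{Approximation by residual networks}

We now use Assumptions~\ref{as:r} and~\ref{as:net} only. Fix $m\ge2$ and put
\begin{gather*}
\eta=m^{-1/2},\qquad \Gamma=2H,\qquad T=\lceil H\ln(\Gamma/\eta)\rceil,\qquad k=\lceil3\ln m\rceil,\\
\Lambda=4L^T(BT+2m\Gamma d)/\eta,\qquad b=\lceil(m+1)\log_2\Lambda\rceil .
\end{gather*}
Let $\hat g$ be the network of accuracy $2^{-b}$, with its output clipped to the cube. For $x\in[0,1]^d$ and $s\in S$,
\begin{equation}\label{eq:sim}
\|\hat g(x,a)-g(s,a)\|_\infty\le L\|x-s\|_\infty+2^{-b}.
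\end{equation}

The reward is approximated by the usual sampling argument. By homogeneity we may assume that $|u|\|w\|_1\le B$ almost surely in Assumption~\ref{as:r}. By symmetrization and contraction, the average of $N$ sampled neurons has expected uniform error at most $4\,\E\|N^{-1}\sum_i\pm|u_i|w_i\|_1\le4B\sqrt{(d+1)/N}$, with independent random signs. After clipping, we obtain $B$-Lipschitz networks $\hat r(\cdot,a)$ of size $O(B^2d^2m)$ with values in $[-1,1]$ and $|\hat r-r|\le\eta$ on $S\times A$. We work with the cost $c=1-\hat r\in[0,2]$.

Choose $j$ uniformly from $\{0,\ldots,m-1\}$, and set $\rho=\Lambda^{-j}$ and $\rho'=\Lambda^{-j-1}$. Given $j$, draw $w_1,\ldots,w_k$ uniformly from $[0,1/\rho]^d$ and $\theta_1,\ldots,\theta_k$ uniformly from $[0,1]$, all independently. The \textbf{stopping cost} is
\[
\phi(x)=\Gamma\min\Bigl\{1,\ \min_{i\le k}\sigma\bigl(2m\operatorname{dist}(w_i\cdot x+\theta_i,\mathbb Z)-1\bigr)\Bigr\}.
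\]
Its Lipschitz constant is at most $2m\Gamma d/\rho$. With $\xi=4L^T\rho'$, our parameters satisfy
\begin{equation}\label{eq:par}
\gamma^T\Gamma\le\eta,\qquad 2^{-b}L^T\le\rho',\qquad (BT+\operatorname{Lip}\phi)\,\xi\le\eta .
\end{equation}

\begin{lem}[random slabs]\label{lem:slabs}
Condition on $j$. For each $x$, we have $\mathbb P(\phi(x)<\Gamma)\le2k/m$. For any $m$ points at pairwise distances at least $\rho$, the function $\phi$ vanishes at one of them with probability at least $1-1/m$.
\end{lem}
\begin{proof}
The phase $w_i\cdot x+\theta_i$ is uniform modulo one, which gives the first claim. If $\|x-x'\|_\infty\ge\rho$, one of the independent summands of $w_i\cdot(x-x')$ is uniform on an interval of length at least one. Modulo one, the sum therefore has density at most $2$, and so does the pair of phases of $x$ and $x'$. Let $Y$ count the points whose $i$-th phase is within $1/(2m)$ of an integer. Then $\E Y=1$ and $\E Y^2\le3$, so $\mathbb P(Y>0)\ge1/3$. The $k$ trials are independent, and $(2/3)^k\le1/m$.
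\end{proof}

Fix $z=(s,a)$. A path from $z$ is a sequence of actions $u=(a_0,\ldots,a_{t-1})$ with $a_0=a$ and length $|u|=t\ge1$. It has states $s_0=s$, $s_{i+1}=g(s_i,a_i)$, endpoint $x_u=s_t$ and cost $c_u=\sum_{i<t}\gamma^ic(s_i,a_i)$. Define
\[
F(z)=\inf_u\bigl[c_u+\gamma^{|u|}\phi(x_u)\bigr]\in[0,\Gamma].
\]
Splitting off the first step shows that, with $s'=g(z)$,
\begin{equation}\label{eq:F}
F(z)=c(z)+\gamma\min\bigl\{\phi(s'),\ \min_{a'}F(s',a')\bigr\}.
\end{equation}
Costs are nonnegative, so restricting the infimum to $|u|\le T$ raises it by at most $\gamma^T\Gamma\le\eta$.

For $\alpha>0$, let $\tau(\alpha)$ be the least possible largest cost among $m$ paths from $z$ of length at most $T$ whose endpoints have pairwise distances at least $\alpha$. Set $\tau(\alpha)=\Gamma$ if there are no such paths. The function $\tau$ is nondecreasing, takes values in $[0,\Gamma]$, and is not random.

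We approximate $F(z)$ by a \textbf{beam search}. Let $\hat x_u$ and $\hat c_u$ be the endpoint and cost computed with $\hat g$ in place of $g$. Start with $\cB_1=\{(a)\}$. For $t<T$, the candidates for $\cB_{t+1}$ are all one-step extensions of paths in $\cB_t$. Repeat the following $m$ times, or until no candidate is left: select a remaining candidate of least $\hat c$ for $\cB_{t+1}$, and delete every candidate whose simulated endpoint is within $3\rho'$ of its own. If $|\cB_t|=m$, let $o_t$ be the largest $\hat c$ in $\cB_t$, and otherwise let $o_t=\Gamma$. The output is
\[
\hat F(z)=\min\Bigl\{\min_{t\le T}o_t,\ \min_{t\le T}\min_{u\in\cB_t}\bigl[\hat c_u+\gamma^t\phi(\hat x_u)\bigr]\Bigr\}\in[0,\Gamma].
\]

\begin{lem}[accuracy of the beam search]\label{lem:beam}
We have $\min\{F(z),\tau(\rho')\}-\eta\le\hat F(z)\le F(z)+2\eta$. Consequently $\E(\hat F(z)-F(z))^2\le5\Gamma^2/m$.
\end{lem}
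\begin{proof}
\textbf{Step 1: lower bound.} By~\eqref{eq:sim} and~\eqref{eq:par}, every path of length at most $T$ has $\|\hat x_u-x_u\|_\infty\le\rho'$ and $|\hat c_u-c_u|\le BT\rho'$. So each term $\hat c_u+\gamma^t\phi(\hat x_u)$ is at least $F(z)-\eta$. If $|\cB_t|=m$, the true endpoints of its paths are at least $\rho'$ apart, and so $o_t\ge\tau(\rho')-\eta$.

\textbf{Step 2: upper bound.} Fix $u$ of length $t\le T$, with prefixes $u_1,\ldots,u_t$. Put $\xi_i=4\rho'(1+L+\cdots+L^{i-1})\le\xi$. Say that $v\in\cB_i$ shadows $u_i$ if
\[
\|\hat x_v-x_{u_i}\|_\infty\le\xi_i,\qquad \hat c_v\le c_{u_i}+iB\xi .
\]
The path in $\cB_1$ shadows $u_1$. Suppose that $v$ shadows $u_i$ with $i<t$, and extend $v$ by the next action of $u$ to a candidate $v'$. Then
\[
\|\hat x_{v'}-x_{u_{i+1}}\|_\infty\le L\xi_i+\rho',\qquad \hat c_{v'}\le c_{u_{i+1}}+(i+1)B\xi .
\]
If $v'$ is selected or deleted, the path selected in that round costs no more than $v'$ and ends within $3\rho'$ of it. That path shadows $u_{i+1}$. Otherwise $v'$ survives all $m$ rounds, and $\hat F(z)\le o_{i+1}\le\hat c_{v'}\le c_u+\eta$. If the second case never occurs, some path in $\cB_t$ shadows $u$. By~\eqref{eq:par}, both cases give $\hat F(z)\le c_u+\gamma^t\phi(x_u)+\eta$. Minimizing over $u$ gives $\hat F(z)\le F(z)+2\eta$.

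\textbf{Step 3: the random scale.} Given $j$, apply Lemma~\ref{lem:slabs} to the endpoints of paths attaining $\tau(\rho)$. With probability at least $1-1/m$ we get $F(z)\le\tau(\rho)$, which is automatic if no such paths exist. On this event,
\[
|\hat F(z)-F(z)|\le2\eta+\tau(\Lambda^{-j})-\tau(\Lambda^{-j-1}).
\]
The $m$ increments of $\tau$ are nonnegative and sum to at most $\Gamma$, so their mean square is at most $\Gamma^2/m$. Hence $\E(\hat F(z)-F(z))^2\le\Gamma^2/m+8\eta^2+2\Gamma^2/m\le5\Gamma^2/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Let $f=H-\hat F$. Its residual at $z$ is $1-r(z)+\gamma\min_{a'}\hat F(s',a')-\hat F(z)$. Since $F\le\Gamma$, equation~\eqref{eq:F} gives
\[
|f-\cT f|(z)\le\eta+\Gamma\,\mathbf 1\{\phi(s')<\Gamma\}+|\hat F-F|(z)+\max_{a'}|\hat F-F|(s',a').
\]
By Lemmas~\ref{lem:slabs} and~\ref{lem:beam}, its expected square is at most $CH^2(K+\ln m)/m$ for every $z$. Integrate over $z$ and fix a choice of $j$, $w_i$ and $\theta_i$ for which the loss satisfies this bound.

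It remains to compute $\hat F(\cdot,a)$ by a network. The phases lie in $[0,2^b]$. The folds $t\mapsto\min\{t,2^i-t\}$, applied for $i=b,b-1,\ldots,0$, compute $\operatorname{dist}(t,\mathbb Z)$ on this interval. So $\phi$ has size $O(k(d+b))$.

For the moment allow gates $\mathbf 1\{t>0\}$. Store the candidates in $mK$ registers, each with an endpoint, a cost and a flag that says whether it is in use. The product of a flag $\chi$ and a number $x\in[0,\Gamma]$ is $\sigma(x-\Gamma(1-\chi))$, so a conditional copy of one number has constant size. One round of selection and deletion consists of two scans of the registers and has size $O(mKd)$. Each of the $T$ stages uses $m$ rounds, $mK$ copies of $\hat g$ and $\hat r$, and $m$ copies of $\phi$. The total size is
\[
O\Bigl(TmK\bigl(W(b)+B^2d^2m+k(d+b)\bigr)\Bigr).
\]
Since $T$ and $b/m$ are bounded by polynomials in $d,H,B,\ln L,\ln m$, this is at most $N_m$ for a suitable $\Pi$.

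Finally, replace every gate by $\sigma(Mt)-\sigma(Mt-1)$ and clip the output to $[0,\Gamma]$. For each fixed input, all the finitely many gates are exact once $M$ is large. By dominated convergence, the loss of the resulting networks tends to $\cR(f)$ as $M\to\infty$.
\end{proof}

\subsection{\emph{A priori} estimate}

\begin{proof}[Proof of Corollary~\ref{cor:apriori}]
We use two standard results. A class with $p$ real parameters whose membership test takes $t$ arithmetic operations and comparisons has VC dimension $O(pt)$~\cite{gj}. For a class of $[0,1]$-valued functions of pseudo-dimension $V\ge1$, with probability at least $1-\delta$ and simultaneously for all its members, each of the true and the empirical mean is at most three times the other plus $\nu=C(V\ln n+\ln(1/\delta))/n$~\cite{lls}.

The loss on one sample lies in $[0,2H^2]$. For fixed graphs it has $O(KN_m)$ parameters and takes $O(KN_m)$ operations. There are $\exp(O(KN_m\ln N_m))$ choices of graphs. By Sauer's lemma, the whole loss class has pseudo-dimension $V=O(K^2N_m^2)$. Write $\cR_n$ for the empirical loss, and let $f$ be given by Theorem~\ref{thm:net}. Then
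\[
\cR(\hat f)\le3\cR_n(\hat f)+2H^2\nu\le3\cR_n(f)+\frac3n+2H^2\nu\le9\cR(f)+\frac3n+8H^2\nu .\qedhere
\]
\end{proof}

\section{Conclusion}

Under the assumptions of~\cite{yin}, training alone cannot remove the time-step floor, and the optimal loss with $q$ calls per evaluation is of order $\bar h^2/(|A|+(1-\gamma)^2q)$ for $\gamma\ge3/4$. When the dynamics can be simulated by networks, residual networks of polynomial size remove the floor. This gain is specific to deterministic transitions and does not extend to the value function.

Some questions remain. Our hard examples have merging trajectories, which the semi-group assumption permits, and the optimal power of the horizon may be smaller for invertible flows. Our networks have large weights, so the estimate counts parameters and does not apply to the path-norm regularizer of~\cite{yin}. Theorem~\ref{thm:net} also needs simulation to high precision, and it leaves open whether polynomial size suffices for a general Barron vector field.

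\end{document}
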